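# Faster Exact Selective Pruning and Rademacher Penalization of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selective reduced error pruning looks for the pruning of a decision tree that is most accurate on pruning data, among those with at most $k$ mistakes on growing data. The original algorithm for this task takes cubic time. Present-day convolution methods bring this down to $\tilde O(N^{3/2})$, where $N$ is the combined size of the tree and the data. We show that the exponent $3/2$ can be beaten under the assumption that the accompanying error bounds already make. If the pruning examples are independent draws from an arbitrary distribution, an exact error minimizer can be found, with high probability, in expected time $\tilde O(N^{7/5})$ for every tree and every $k$. The time drops to $\tilde O(N^{4/3})$ if the labels are noisy or the sample size is Poisson distributed. We also compute the selective Rademacher penalty exactly in expected time $\tilde O(N)$ on arbitrary data. The results allow any number of classes and any branching factor.

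**Keywords:** decision trees, reduced error pruning, Rademacher complexity, tree knapsack, min-plus convolution

## 1. Introduction

A data-dependent error bound is of use only if it can be evaluated. For Rademacher penalization (Koltchinskii, 2001) this takes three empirical risk minimizations: one to select the hypothesis and two, with random signs, to obtain the penalty. Over all prunings of a decision tree, reduced error pruning, or REP (Quinlan, 1987), performs each of them in linear time.

Kääriäinen, Malinen, and Elomaa (2004) obtained smaller penalties by admitting only prunings with at most $k$ mistakes on the growing data. Their Theorem 5 yields a dynamic program, $k$-REP, for this class. On a binary tree grown from $n$ examples it takes $O(n^3)$ time, and their extension to multiway splits is exponential in the branching factor.

The cubic bound is no longer the right point of comparison. The problem is a knapsack problem on a tree, and known tree decompositions combined with the monotone min-plus convolution of Chi et al. (2022) solve it in $\tilde O(N^{3/2})$ time. Here $N$ is the size of the input, which is $\Theta(n)$ when the data are split in a fixed ratio. Improving on $3/2$ in the worst case would require progress on a basic problem about monotone sequences.

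Pruning data, however, are a random sample. We prove that sampling noise alone lowers the exponent to $7/5$, whatever the tree and the distribution, and to $4/3$ under mild further conditions. The reason is that when one nearly optimal pruning has a large leaf, the other nearly optimal prunings can seldom do much worse in the region of that leaf. Our algorithm detects this agreement at coarse precision and uses it to shorten the tables needed at finer precision. The two minimizations with random signs turn out to take only nearly linear time.

Section 2 fixes the setting and quotes the results we rely on. Section 3 reduces pruning to a knapsack problem and reviews related algorithms. The main theorem and its algorithm are given in Section 4, and the running time on sampled data is analyzed in Section 5. Section 6 treats the Rademacher penalty, and Section 7 concludes.

## 2. Selective Penalties and Monotone Convolution

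Let $T$ be a decision tree with $d$ nodes, grown from $n$ examples. Each node $v$ is labeled with a majority class $y_v$ of the growing examples that reach it, and $T_v$ is the subtree rooted at $v$. A *pruning* turns some nodes into leaves, which keep their labels. Let $g(h)$ and $p(h)$ count the mistakes of a pruning $h$ on the growing examples and on the pruning examples $(x_1,y_1),\dots,(x_m,y_m)$. For $k\ge g(T)$ put

$$\mathcal H=\{\,h \mid h \text{ is a pruning of } T,\ g(h)\le k\,\}.$$

Both $T$ and $k$ are fixed before the pruning examples are drawn.

**Definition 1** *A pruning is* $k$-optimal *if it minimizes $p$ over $\mathcal H$ and no proper pruning of it does so too.*

Kääriäinen et al. break ties between minimizers by the number of nodes, whereas we break them by inclusion. We return to this difference in Section 3.1. It has no effect on their error bound, which reads as follows. Let $\ell$ be the 0/1 loss, let $r_1,\dots,r_m$ be independent uniform signs, and let

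$$\mathrm{Rad}(\mathcal H)=\max_{h\in\mathcal H}\Bigl|\frac1m\sum_{i=1}^m r_i\,\ell(h(x_i),y_i)\Bigr|.$$

**Lemma 2 (Kääriäinen et al., 2004, Lemma 3)** *If the pruning examples are i.i.d. from $P$, then with probability at least $1-\alpha$ every $h\in\mathcal H$ satisfies*

$$P(h(x)\ne y)\le \frac{p(h)}m+2\,\mathrm{Rad}(\mathcal H)+5\sqrt{\frac{\ln(2/\alpha)}{2m}}.$$

Let $N$ be the least power of two with $N\ge\max(d,n,2m)$. The notation $\tilde O$ hides powers of $\log N$, where $\log$ is binary. *With high probability* means with probability at least $1-N^{-c}$ for any prescribed constant $c\ge2$. We assume that every example has been routed to its leaf of $T$. The labels and mistake counts of all nodes can then be found in $\tilde O(N)$ time by merging class histograms, smaller into larger.

**Theorem 3 (Chi et al., 2022; Bringmann et al., 2024, Theorem 7)** *Let $A$ and $B$ be non-decreasing sequences of length at most $l$ with entries in $\{0,\dots,M\}$, where $M\ge1$. A randomized algorithm computes all values $\min_{i+j=z}(A_i+B_j)$ in $\tilde O(l\sqrt M)$ time and is correct with high probability.*

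By repetition, the failure probability can be made polynomially small in $N$ even for short sequences.

We use the theorem in the following form. A *table* is a finite set of integer points (gain, weight). A point *dominates* another if its gain is at least as large and its weight at most as large. Only the undominated points of a table are stored. The *sum* of two tables consists of their pairwise sums.

Suppose that in each of two tables the gains are multiples of $\rho$ within a range of length $b$, and the weights lie in a range of length $M\ge1$. For each table, list the least weight needed to reach at least each gain. These sequences are non-decreasing, so after shifting them Theorem 3 yields the sum in time

$$\tilde O\bigl((1+b/\rho)\sqrt M\bigr).\tag{1}$$

## 3. Pruning as a Knapsack Problem

Write $g(v)$ and $p(v)$ for the mistakes that a leaf at $v$ makes on the examples reaching $v$. REP computes $o(v)=p(v)$ at the leaves of $T$ and $o(v)=\min\{p(v),\sum_c o(c)\}$ at inner nodes, where $c$ runs over the children of $v$.

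### 3.1 The Forest of Useful Nodes

The *gain* of an inner node is $\gamma(v)=\sum_c o(c)-o(v)\ge0$. Let $F$ be the forest of nodes with positive gain, with ancestry inherited from $T$, and let $F_v$ consist of $v$ and its descendants in $F$.

Majority labeling implies $g(u)-\sum_c g(c)\ge0$ at every inner node $u$. Charge this amount to the nearest node of $F$ at or above $u$, if there is one. The total charged to $v$ is its *weight* $w(v)$. Gains and weights of sets are defined by summation, and both $\gamma(F)$ and $w(F)$ are at most $N$.

A set $X\subseteq F$ is *closed* if $v\in X$ implies $F_v\subseteq X$. Let $h_X$ be the pruning that turns the maximal nodes of $X$ into leaves.

**Lemma 4** *Every closed set $X$ satisfies $g(h_X)=g(T)+w(X)$ and $p(h_X)=p(T)-\gamma(X)$. For every pruning $h$ there is a closed set $X$ with $g(h_X)\le g(h)$ and $p(h_X)\le p(h)$.*

**Proof** By telescoping, the gains in $T_v$ sum to $p(T_v)-o(v)$. If $v\in F$, then $o(v)=p(v)$, and telescoping also gives $w(F_v)=g(v)-g(T_v)$. Summing over the maximal nodes of $X$ proves the first claim.

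For the second, let $X$ consist of the nodes of $F$ at or below the leaves of $h$. Then $h$ is a pruning of $h_X$, so $g(h_X)\le g(h)$. Moreover, $p(h_X)$ is the sum of $o(v)\le p(v)$ over the leaves $v$ of $h$. ■

Call a closed set *feasible* if its weight is at most $\kappa=k-g(T)$. Our task is to find a feasible set of maximum gain, which we denote by OPT.

One bottom-up pass turns any minimizer of $p$ into a $k$-optimal pruning: replace a node by a leaf whenever the result stays in $\mathcal H$ and $p$ does not grow. To see that this suffices, suppose that a proper pruning of the outcome were a minimizer. Each of its new leaves could be introduced alone without leaving $\mathcal H$. None of them can then lower $p$, so none raises it, and the pass would have introduced them.

Every forest with positive weights and gains arises from a pruning problem. Give each node $u$ two additional leaves. The first holds $w(u)$ growing examples of class 1 and $\gamma(u)$ pruning examples of class 0. The second holds $w(u)+1$ growing examples of class 0. Finally, join the trees under a new root. Three paths with unit weights then encode

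$$\max\{A_i+B_j+C_l\mid i+j+l=\kappa\}$$

for arbitrary increasing sequences with entries in $\{0,\dots,O(N)\}$. We know of no algorithm for this problem with exponent below $3/2$.

Breaking ties by size runs into the same problem even on i.i.d. data. Let all pruning examples have class 0 and reach one leaf of class 0, so that all prunings tie. By adding further leaves of class 0, the number of nodes saved at each $u$ on the three paths can be made any integer that is at least 3. These savings then play the role of the gains. This is the reason for the form of Definition 1.

### 3.2 Related Algorithms

Quadratic dynamic programs for knapsack problems on trees go back to Johnson and Niemi (1983). Almuallim (1996) and Harviainen et al. (2025) use such programs to trade the size of a pruning against its accuracy. Backurs et al. (2017) and Cygan et al. (2019) reduce the closely related tree sparsity problem to min-plus convolution. Inserting Theorem 3 into their decomposition gives $\tilde O(N^{3/2})$ for our problem, and we regard this bound as known.

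General min-plus convolution is now truly subquadratic (Alman and Vassilevska Williams, 2026), and the monotone algorithm has been derandomized (Jin et al., 2026). To our knowledge, however, $3/2$ remains the best exponent for bounded monotone inputs (see Hajiaghayi et al., 2026).

We borrow several devices. Visiting the largest subtree first to limit the number of states is related to the heavy-light recursion of Kumabe et al. (2018). Shortening knapsack tables by random partitioning or ordering appears in Bringmann and Cassis (2023), He and Xu (2024), and Bringmann et al. (2024), and in Zhou (2026) for multiple-choice knapsack. Discarding choices that occur in no good solution of a coarse problem is the principle of prediction cascades (Weiss and Taskar, 2010).

The closest work in spirit is that of Beier and Vöcking (2006), who raise the precision until a random objective has a clear winner. Their coefficients are independent and have bounded densities. Our gains are dependent small integers, the forest $F$ is itself random, and there may be exponentially many exact ties. We therefore bound the total disagreement among nearly optimal solutions. The probabilistic step follows the coupling method for anti-concentration described by Chatterjee (2019).

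## 4. Finding $k$-Optimal Prunings

Call a distribution *$\eta$-noisy* if, at every leaf of $T$ reached with positive probability, each class has conditional probability at most $1-\eta$. The following is our main result.

**Theorem 5** *For every $T$ and every $k\ge g(T)$, a randomized algorithm finds a $k$-optimal pruning with high probability on every pruning set, in time $\tilde O(N^{3/2})$. If the pruning examples are i.i.d. from a distribution $P$, then with a suitable setting of its one parameter its expected running time is*

*(a) $\tilde O(N^{7/5})$ for every $P$ and every sample size $m$;*

*(b) $\tilde O(N^{4/3})$ for every $m$, if $P$ is $\eta$-noisy for a constant $\eta>0$;*

*(c) $\tilde O(N^{4/3})$ for every $P$, if the sample size is Poisson distributed with a given mean $m$.*

The parameter is a power of two $t\le N^{1/3}$. We take $t=\Theta(N^{1/5})$ in (a) and $t=\Theta(N^{1/3})$ in (b) and (c). Put $R=N/t$, and call $v\in F$ *big* if $\gamma(F_v)>2R$.

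The algorithm makes two *runs*. The first optimizes over closed sets without a big node, and starts by deleting the big nodes. The second optimizes over closed sets that contain a big node. Within a run, a feasible set of the required kind is called a *solution*. For the analysis we fix an optimal solution $X^*$ of the run, if there is one, independently of the random choices of the algorithm.

A run consists of *rounds* with precision $\rho=t,t/2,\dots,1$. Put $\delta=2\rho(1+\log N)$. Order the children of every node of $T$ with a largest subtree first, and list each tree of $F$ in the induced postorder.

A round receives a closed subforest $F'\supseteq X^*$, a non-negative *slack* $s(u)$ for each node, with total $S$, and a number $\hat E$. These satisfy

$$\gamma(J\setminus X^*)\le s(J)+4R\quad\text{for every postorder interval $J$ within one tree of $F'$,}\tag{2}$$

$$|\hat E-\gamma(F'\setminus X^*)|\le S+2\delta.\tag{3}$$

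In the first round we take $s=\gamma$ and $\hat E=0$. An empty forest needs no further work.

### 4.1 Closed Sets as Paths

At the start of a round, give every tree of $F'$ an independent uniform key from a polynomially large range. With high probability the keys are distinct. Concatenate the trees in the order of their keys. Each $F_v$ is an interval of this sequence that ends at $v$. Let $f(v)$ be its first node.

We place *states* in the gaps of the sequence. The first component of a state is either $\bot$ or $f(v)$ for some $v$ at or above the node following the gap. The second is a bit recording whether a big node has been taken. There are $O(\log N)$ states per gap. Indeed, $f(v)$ is determined by the leftmost leaf of $T_v$, and on a downward path that leaf changes only when the subtree size at least halves.

Two kinds of edges cross a node $u$.

- A *skip* edge has label $(0,0)$ and leads from $\bot$ to $\bot$.
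- A *take* edge has label $(\gamma(u),w(u))$. It starts from some $a\ne\bot$, or from $\bot$ if $f(u)=u$, in which case we set $a=u$. It leads to $a$ or, if $a=f(u)$, optionally to $\bot$.

Edges into nonexistent states are omitted, and the bit is updated when a big node is taken. Between leaving $\bot$ and returning to it, a path takes exactly one subtree $F_v$. Hence the paths from $(\bot,0)$ to $(\bot,0)$ in the first run, and to $(\bot,1)$ in the second, are exactly the closed sets of the required kind. Their label sums are their gains and weights.

Next split the sequence recursively. An interval $I$ with at least two nodes, called *proper*, is divided into $I^-$, a single node, and $I^+$, so that each of $I^-$ and $I^+$ has at most half of $\gamma(I)+w(I)$. At depth $j$ there are at most $2^j$ proper intervals, each with $\gamma(I)+w(I)\le 2N/2^j$. Since gains are positive, proper intervals have depth at most $\log N$.

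Let $j_0=\log(2t)$. The *blocks* are the proper intervals of depth $j_0$ and the singletons of depth at most $j_0$. They partition the sequence, there are at most $4t$ of them, and a proper block has gain at most $R$.

### 4.2 Windows for the Optimal Solution

**Lemma 6** *For every proper interval $I$ one can compute a* window *$[\lambda_I,\mu_I]\subseteq[0,\gamma(I)]$ such that, with high probability, every window contains $\gamma(X^*\cap I)$. At depths $j\ge j_0$ the window is $[0,\gamma(I)]$. At each depth $j<j_0$ the window lengths sum to $\tilde O(S+\sqrt{2^jNR})$.*

**Proof** For a tree $\tau$ of $F'$ let $e_\tau=\min\{\gamma(\tau\setminus X^*),4R\}$. By (2), this differs from $\gamma(\tau\setminus X^*)$ by at most $s(\tau)$.

Consider a range containing a fraction $\pi$ of the possible keys. The sum of $e_\tau$ over the trees with keys in this range has mean $\pi\sum_\tau e_\tau$ and variance at most $4\pi NR$. By Bernstein's inequality and a union bound, with high probability it is within $O((\sqrt{\pi NR}+R)\log N)$ of its mean for all ranges simultaneously.

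Let $\pi_I$ be the fraction of possible keys strictly between those of the first and the last tree meeting $I$. Apply (2) to the parts of these two trees in $I$, and the preceding estimate to the trees between them. With (3) this gives, for a constant $C$,

$$|\gamma(I\setminus X^*)-\pi_I\hat E|\le s(I)+2\pi_I(S+\delta)+C\bigl(\sqrt{\pi_INR}+R\bigr)\log N.$$

For $j<j_0$ this inequality defines the window. The intervals of one depth are disjoint, so $\sum s(I)\le S$ and $\sum\pi_I\le1$. The claimed total follows from the Cauchy–Schwarz inequality, $2^jR\le N$, and $\delta=\tilde O(R)$. ■

### 4.3 Inside and Outside Tables

For each interval $I$ and each pair of states $a,b$ at its ends we keep two tables. The table $\mathrm{In}(I)$ describes paths across $I$ from $a$ to $b$. The table $\mathrm{Out}(I)$ describes their completions, each consisting of a path from the initial state to $a$ and a path from $b$ to the final state.

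For a singleton, In consists of the edge labels. For an empty interval it is $\{(0,0)\}$ when $a=b$. For the whole sequence, Out is $\{(0,0)\}$ at the initial and final states. When $I$ is divided into $I^-,\{u\},I^+$, we form

- $\mathrm{In}(I)$ as the sum of the In tables of the three parts, and
- Out of each part as the sum of $\mathrm{Out}(I)$ and the In tables of the other two parts.

In both cases we take the union over the states that are not fixed.

The tables of a proper interval of depth $j$ are *trimmed* as soon as they are formed. Let $\rho_j=\max(1,\rho/2^j)$. To trim to a range $[\lambda,\mu]$, cap all gains at $\mu$, round them down to multiples of $\rho_j$, and delete the points with gain below $\lambda-\delta$.

The In tables are computed first, bottom up, and are trimmed to $[\lambda_I,\mu_I]$. Let $\hat G$ be the largest gain with weight at most $\kappa$ in the In table of the whole sequence, between the initial and final states.

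The Out tables are then computed top down and trimmed to $[\hat G-\mu_I,\ \hat G+\delta-\lambda_I]$. When trimming them, we also delete points with weight above $\kappa$ and raise weights below $\kappa-w(I)$ to that value.

A point of $\mathrm{In}(I)$ and a point of $\mathrm{Out}(I)$ with the same states form a *passing pair* if their sum has weight at most $\kappa$ and gain at least $\hat G-\delta$. A node $u$ is *marked* if $\{u\}$ has a passing pair with inside gain $\gamma(u)$. For a block $B$, let $D_B$ be $\gamma(B)$ minus the least inside gain of a passing pair of $B$.

**Lemma 7** *Suppose that all windows and convolutions are correct. Then $\gamma(X^*)-\delta\le\hat G\le\gamma(X^*)$, and $\hat G=\gamma(X^*)$ if $\rho=1$. Moreover:*

*(i) Every node of $X^*$ is marked, and every marked node lies in a solution of gain at least $\hat G-\delta$.*

*(ii) For every block $B$ there is a solution $Y_B$ of gain at least $\hat G-\delta$ with $\gamma(B\setminus X^*)\le D_B=\gamma(B\setminus Y_B)$.*

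**Proof** Trimming only lowers gains and raises weights. Every stored point is therefore dominated by the label sum of an actual path or completion. This gives $\hat G\le\gamma(X^*)$, and it shows that each passing pair yields a solution of gain at least $\hat G-\delta$.

Inside a block, trimming leaves the In tables unchanged. The inside points of blocks and singletons are thus exact label sums. This proves the second part of (i) and the existence of $Y_B$ with $D_B=\gamma(B\setminus Y_B)$.

Now follow the states of the path of $X^*$. We claim that

- $\mathrm{In}(I)$ has a point with gain at least $\gamma(X^*\cap I)-e$ and weight at most $w(X^*\cap I)$, and
- $\mathrm{Out}(I)$ has a point with gain at least $\gamma(X^*\setminus I)-e'$ and weight at most $\kappa-w(X^*\cap I)$,

where $e$ and $e'$ are the sums of $\rho_j-1$ over the trimmings on which the respective table depends. No trimming is counted twice in $e+e'$, so

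$$e+e'\le\sum_{j=0}^{\log N}2\cdot2^j(\rho_j-1)\le\delta.$$

The claim is preserved by sums and by the removal of dominated points. It is also preserved by trimming to a range that contains the true gain, because the point in question never falls more than $\delta$ below that gain. Induction proves the claim for the In tables, and with it the assertions on $\hat G$.

These assertions show that the ranges of the Out tables contain $\gamma(X^*\setminus I)$. Raising weights is harmless because $\kappa-w(I)\le\kappa-w(X^*\cap I)$. The claim follows for the Out tables, and the two points form a passing pair. In particular, the nodes of $X^*$ are marked.

For a block $B$, the inside point is exact and dominates the part of $X^*$ in $B$. Its gain cannot exceed $\gamma(X^*\cap B)$, for substituting its path would improve $X^*$. Hence $D_B\ge\gamma(B\setminus X^*)$. ■

### 4.4 The Algorithm

The forest of the next round consists of the marked nodes and their descendants. Each of its trees $\tau$ is an interval of the current sequence. For every block $B\subseteq\tau$, put slack $D_B$ on one node of $B$. Then remove $2R$ units of slack from $\tau$, or all of it if there is less. The new total is

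$$S'=\sum_\tau\Bigl(\sum_{B\subseteq\tau}D_B-2R\Bigr)^+.\tag{4}$$

An interval $J\subseteq\tau$ meets at most two blocks that it does not contain, and each has gain at most $R$. So Lemma 7 implies (2) for the next round. For (3), let $\hat E$ be the gain of the new forest minus $\hat G$. Its error is at most the current $\delta$, which is twice the next one.

**Algorithm 8** *Find a $k$-optimal pruning.*

```
1   compute the forest F;
2   for run = 1, 2 do
3       initialize the forest of the run, its slacks, and Ê;
4       for ρ = t, t/2, ..., 1 do
5           order the trees at random and compute the windows;
6           compute the In tables and Ĝ;
7           if run = 2 and (Ĝ is undefined or Ĝ + δ < γ(X_1))
8               then abandon the run fi;
9           if ρ = 1 then trace back a solution X_run of gain Ĝ
10          else compute the Out tables; update forest, slacks, and Ê fi
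11      od
12  od;
13  apply the pass of Section 3.1 to the better solution found
```

By Lemma 7, the second run is abandoned only if it has no solution as good as $X_1$. Tracing back amounts to finding, in the tables of the three parts of an interval, points whose sum dominates a given point. Like the search for passing pairs, this takes a scan of one table with binary searches in another. The algorithm is thus correct with high probability on every input.

**Lemma 9** *A round with precision $\rho$ and total slack $S$ takes $\tilde O\bigl(S\sqrt{N/\rho}+N\sqrt R\bigr)$ time.*

**Proof** The In table of a singleton has at most two points per pair of states and is added last, by translation. The remaining sums at a proper interval of depth $j$ involve gains that are multiples of $\rho_{j+1}\ge\rho_j/2$, and weight ranges of length $O(N/2^j)$. By (1), the total time is

$$\tilde O\Bigl(\sum_j\ \sum_{I\text{ proper, of depth }j}\Bigl(\delta+\frac{\mu_I-\lambda_I}{\rho_j}\Bigr)\sqrt{N/2^j}\Bigr).$$

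The terms with $\delta$ contribute $\tilde O(tN)$, and $t\le\sqrt R$. At a depth $j\ge j_0$ the window lengths sum to at most $N$, which contributes $\tilde O(N\sqrt R)$. At a depth $j<j_0$, Lemma 6 and $\rho_j\ge\max(1,\sqrt{\rho/2^j})$ give $\tilde O(S\sqrt{N/\rho}+N\sqrt R)$. ■

Since $S\le N$, the worst-case bound of Theorem 5 follows. We halt the algorithm if it exceeds that bound, so failures contribute negligibly to the expected time.

The first round of either run has $\rho=t$ and takes $\tilde O(N\sqrt R)$ time. So does every later round of the first run, because its trees have gain at most $2R$ and (4) vanishes. It remains to bound the slack in the second run.

## 5. Time Complexity on Sampled Data

Only the class of an example and the leaf of $T$ that it reaches matter. Sort the pairs (class, leaf) by class and then by leaf from left to right. Assign to them consecutive subintervals of $[0,1)$ whose lengths are their probabilities under $P$. We may then regard an example as a uniform point of $[0,1)$. The examples that reach $v$ and have class $y_v$ form an interval $A_v$.

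Cut $[0,1)$ into $t$ equal *strips*. These serve only in the analysis. Each strip receives at most $R/2$ examples on average. By the Chernoff bound, all strips receive at most $R$ examples, except with probability $te^{-R/6}$.

A pruning $h\in\mathcal H$ is *$\Delta$-good* if $p(h)\le\min_{\mathcal H}p+\Delta$. It *covers* a strip if it is correct at every point of the strip, whether sampled or not. Given an integer $\Delta\ge1$ and a real $L>0$, call a strip $Q$ *contested* if

- some $\Delta$-good pruning covers $Q$, and
- some $\Delta$-good pruning covers another strip and errs on at least $L$ examples in $Q$.

### 5.1 Few Strips Are Contested

**Lemma 10** *Each strip is contested with probability $O(\theta\Delta\sqrt R/L)$, where $\theta=t$ in case (a) of Theorem 5 and $\theta=1$ in cases (b) and (c).*

**Proof** Fix $Q$, and let $\mathcal A$ be the set of prunings in $\mathcal H$ that cover it. In case (a), also fix a strip $Q'\ne Q$ and let $\mathcal B$ be the set of those that cover $Q'$. In the other cases let $\mathcal B=\mathcal H$. Neither family depends on the sample, and we may assume that both are nonempty.

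Let $\mathcal E$ be the event that $\mathcal A$ contains a $\Delta$-good pruning and $\mathcal B$ contains a $\Delta$-good pruning with at least $L$ errors in $Q$. It suffices to prove $\mathbf P(\mathcal E)=O(\Delta\sqrt R/L)$, since in case (a) we can then sum over $Q'$. Put $\varepsilon=8\Delta/L$. We may assume $\varepsilon\le1/2$.

Create a second sample by *disturbing* each example in $Q$ independently with probability $\varepsilon$, as follows.

- In case (a), move it to a uniform point of $Q'$.
- In case (b), redraw it from $P$, conditioned on having the same leaf and a different class.
- In case (c), delete it.

Consider the contribution of a disturbed example to $p(a)-p(b)$, where $a\in\mathcal A$ and $b\in\mathcal B$. Before the disturbance it is $-1$ if $b$ errs and $0$ otherwise. Afterwards it is non-negative, because $b$ is correct in case (a), $a$ errs in case (b), and the example is gone in case (c). Consequently the quantity

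$$M=\min_{a\in\mathcal A}\max_{b\in\mathcal B}\,\bigl(p(a)-p(b)\bigr)$$

and its value $M'$ on the second sample satisfy $M'\ge M$.

On $\mathcal E$ we have $M\le\Delta$, and some $b\in\mathcal B$ with at least $L$ errors in $Q$ has $p(a)-p(b)\ge-\Delta$ for all $a$. The number of these errors that are disturbed is binomial with mean at least $8\Delta$. By Chebyshev's inequality it exceeds $2\Delta$ with probability at least $1/2$, and then $M'>\Delta$. Therefore

$$\tfrac12\mathbf P(\mathcal E)\le\mathbf P(M\le\Delta<M')=\mathbf P(M\le\Delta)-\mathbf P(M'\le\Delta).$$

The right-hand side is at most the total variation distance between the laws of the two samples. By Pinsker's inequality, it remains to show that the Kullback–Leibler divergence of the second law from the first is $O(\varepsilon^2R)$.

In case (a) the second sample is i.i.d. with density $1-\varepsilon$ on $Q$, $1+\varepsilon$ on $Q'$, and $1$ elsewhere. The divergence is at most $m$ times the $\chi^2$-divergence of one example, that is, at most $2m\varepsilon^2/t\le\varepsilon^2R$.

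In case (b), let $q_x$ be the length of the part of $Q$ that belongs to leaf $x$. Since $\mathcal A$ is nonempty, this part has a single class. The other classes at $x$ have total length $z_x\ge\eta q_x$, and on them the new density is $1+\varepsilon q_x/z_x$. The $\chi^2$-divergence of one example is

$$\varepsilon^2/t+\sum_{x:\,q_x>0}\varepsilon^2q_x^2/z_x\le\varepsilon^2(1+1/\eta)/t,$$

and multiplying by $m$ gives the claim.

In case (c) both samples are Poisson processes, and their intensities differ only on $Q$. The divergence is $(m/t)\bigl((1-\varepsilon)\ln(1-\varepsilon)+\varepsilon\bigr)\le\varepsilon^2R$. ■

### 5.2 Uncontested Strips Give Little Slack

Each $D_B$ is attained by a different solution, and the gain of a block may come from examples far below it. To relate (4) to strips, we merge the solutions into a single pruning that agrees locally with only a few of them.

**Lemma 11** *Consider a round of the second run that computes (4), and let $\Delta=2\delta$. Suppose that the algorithm has not failed and that every strip has at most $R$ examples. If $K$ strips are contested, then $S'\le KR+O(tL)$.*

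**Proof** The run was not abandoned, so $\hat G\ge\mathrm{OPT}-\delta$. Let $\mathcal N$ be the family of solutions of gain at least $\hat G-\delta$. For $Y\in\mathcal N$, the pruning $h_Y$ is $\Delta$-good by Lemma 4.

It also covers a strip. Indeed, $Y$ has a big maximal node $u$, and $p(T_u)-p(u)=\gamma(F_u)>2R$. So $A_u$ contains more than $2R$ examples, meets at least three strips, and contains one of them. The pruning $h_Y$ is correct throughout $A_u$.

Let $V$ be the set of maximal nodes of $\bigcup\mathcal N$. By Lemma 7(i), every tree of the next forest lies in some $F_v$ with $v\in V$. Fix such a $v$. Let $B_1,\dots,B_q$ be the blocks contained in the trees of the next forest that lie in $F_v$, and assume $q\ge1$. Write $Y_i=Y_{B_i}\in\mathcal N$ and

$$\sigma_v=\sum_{i=1}^q\gamma(B_i\setminus Y_i).$$

By (4), $S'\le\sum_v(\sigma_v-2R)^+$. No $Y_i$ contains a node above $v$, so the predictions of $h_{Y_i}$ in $T_v$ depend only on $Y_i\cap F_v$.

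*Pieces and delegates.* Let $r(u)$ be the rightmost leaf of $T_u$. It is non-decreasing along the postorder. Let $J_i$ be the interval of leaves from $r$ of the first node of $B_i$ to $r$ of its last node. These intervals overlap only at their endpoints.

Call these endpoints, together with the first and the last leaf of $T_v$, *markers*. A *piece* is a single marker or a maximal stretch of other leaves of $T_v$. There are at most $8q$ pieces.

The ancestors of a leaf $x$ in $F_v$ form a chain. A closed set omits a top segment of this chain, and that segment determines its prediction at $x$. The *delegate* of a marker is a set among $Y_1,\dots,Y_q$ whose omitted segment at the marker is longest. The delegates of any other piece are those of its two neighboring markers, together with $Y_i$ if the piece lies in $J_i$. Each piece has at most three delegates.

*The merged pruning.* Let $U$ consist of the nodes $u\in F_v$ that are omitted by a delegate of some piece meeting $T_u$. Ancestors in $F_v$ of nodes of $U$ belong to $U$, so $Z=F_v\setminus U$ is closed. It need not be feasible. We show that it has two properties.

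First, $B_i\setminus Y_i\subseteq U$. Let $u\in B_i\setminus Y_i$, so that $r(u)\in J_i$. If $r(u)$ is a marker, its delegate omits $u$ because $Y_i$ does. Otherwise $Y_i$ itself is a delegate of the piece of $r(u)$.

Second, at every leaf $x$ of a piece $\Pi$, the pruning $h_Z$ predicts as one of the delegates of $\Pi$. Since the omitted segments at $x$ are nested, it suffices to show that each ancestor $u\in U$ of $x$ is omitted by a delegate of $\Pi$. This is immediate if $T_u$ meets no other piece. Otherwise the leaves of $T_u$, which form an interval, include a marker whose delegate is a delegate of $\Pi$. Some $Y_i$ omits $u$, and hence so does the delegate of that marker.

*Counting errors.* By the first property and Lemma 4,

$$\sigma_v\le\gamma(U)=p(h_Z)-p(h_{F_v}).$$

The two prunings agree outside $T_v$, and within $T_v$ the second is correct exactly on $A_v$. So $\sigma_v$ is at most the number of examples in $A_v$ on which $h_Z$ errs.

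At most two strips meet $A_v$ without lying in it, and they contribute at most $2R$. Each contested strip inside $A_v$ contributes at most $R$.

Let $Q\subseteq A_v$ be an uncontested strip. It is covered by $h_X$ for any $X\in\mathcal N$ containing $v$. Each delegate is $\Delta$-good and covers some strip, so it errs on fewer than $L$ examples in $Q$. By the second property, $h_Z$ makes at most $3L$ errors in the intersection of $Q$ with any one piece.

The pieces correspond to subintervals of $A_v$. If $t_v$ strips lie inside $A_v$, there are therefore at most $8q+t_v$ nonempty intersections. If $K_v$ of these strips are contested, we obtain

$$\sigma_v-2R\le K_vR+3L(8q+t_v).$$

The intervals $A_v$, $v\in V$, are disjoint, and there are at most $4t$ blocks. Summing over $v$ proves the lemma. ■

**Proof of Theorem 5** Correctness and the worst-case bound were shown in Section 4. Consider a round of the second run, other than the first, with precision $\rho$. Its slack was produced by a round to which Lemma 11 applies with $\Delta=\tilde O(\rho)$. Choose $L=\sqrt{\theta\Delta}\,R^{3/4}$, and count the slack as zero if the round is not reached. The exceptional events are negligible because $S\le N$. Lemmas 10 and 11 give

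$$\mathbf E[S]=O\bigl(tR\cdot\theta\Delta\sqrt R/L+tL\bigr)=\tilde O\bigl(t\sqrt{\theta\rho}\,R^{3/4}\bigr).$$

In Lemma 9 the factor $\sqrt\rho$ cancels. As there are $O(\log N)$ rounds, the expected total time is

$$\tilde O\bigl(\sqrt\theta\,N^{3/2}R^{-1/4}+N\sqrt R\bigr).$$

In case (a), $\theta=t=\Theta(N^{1/5})$ and $R=\Theta(N^{4/5})$, so both terms are of order $N^{7/5}$. In cases (b) and (c), $\theta=1$ and $R=\Theta(N^{2/3})$, so both are of order $N^{4/3}$.

In case (c) the sample may have more than $N$ examples. We then enlarge $N$ and use the worst-case bound, which adds $O(1)$ to the expectation by the Poisson tail bound. ■

## 6. Combining Fast Pruning with Rademacher Penalization

The penalty is obtained by minimizing $\sum_i r_i\ell(h(x_i),y_i)$ and its negative over $\mathcal H$. Lemma 4 uses only that $p$ is an integer sum over leaves, so it applies to these objectives as well. With random signs every tree of $F$ has small gain, and fast convolution is not needed.

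**Theorem 12** *For every $T$, $k\ge g(T)$, and pruning set, $\mathrm{Rad}(\mathcal H)$ can be computed exactly, with high probability, in expected time $\tilde O(N)$. The expectation is over the signs and the choices of the algorithm.*

**Proof** Consider either objective, and let $W=\sum_\tau\gamma(\tau)^2$, summed over the trees of its forest $F$. If $\tau$ has root $v$, then

$$\gamma(\tau)=\pm\sum_{i:\ x_i\text{ reaches }v}r_i\bigl(\ell(T(x_i),y_i)-\ell(y_v,y_i)\bigr).$$

Let $m_v$ be the number of terms. By Hoeffding's inequality, with probability at least $1-N^{-2}$ the right-hand side is at most $\sqrt{6m_v\ln N}$ for all nodes $v$ of $T$ simultaneously. The roots of $F$ receive disjoint sets of examples, so in that case $W\le6m\ln N$. Always $W\le m^2$, and hence $\mathbf E[W]=O(N\log N)$. It remains to solve the knapsack problem in $\tilde O(N+W)$ time.

First compute the exact table of every tree bottom up, in arrays indexed by gain. The table of $F_v$ is the sum of the tables of its children, together with the point $(\gamma(F_v),w(F_v))$. Adding the tables of disjoint subforests with gains $a,b\ge1$ takes $O(ab)$ time. Each pair of gain units in a tree is charged once, so the total time is $O(W)$.

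We must now choose one point from each table. Apply the greedy rule for the linear relaxation of this problem (Sinha and Zoltners, 1979): take the segments of the concave envelopes of the tables in order of decreasing gain per weight, and stop at the first that does not fit. The gain $\hat G$ reached falls short of the fractional optimum by at most the gain of one segment. Thus $0\le\mathrm{OPT}-\hat G\le\sqrt W$.

Next divide the trees recursively into two groups by fair coin flips, until each group has at most one tree. With high probability the depth is $O(\log N)$. The group of all trees gets center $\hat G$ and radius $\sqrt W$. If a group has center $z$ and radius $b$, both of its halves get center $z/2$ and radius $b/2+a$. Here $a^2=C\log N\sum_\tau\gamma(\tau)^2$, summed over the group, for a large constant $C$.

By Hoeffding's inequality and induction, with high probability a fixed optimal solution has, in every group, a gain within the radius of the center. We can therefore add the tables bottom up, capping gains above this window and deleting those below it. Trying all pairs of points takes $O(1+(b/2+a)^2)$ time at a group of radius $b$. Since

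$$2(b/2+a)^2\le\tfrac34b^2+6a^2,$$

the squared radii at each depth sum to $O(W\log N)$. The total time is $\tilde O(N+W)$. ■

Theorems 5 and 12 together deliver a $k$-optimal pruning and its bound from Lemma 2 in expected time $\tilde O(N^{7/5})$, assuming nothing about the data beyond what that lemma assumes. For the same signs, the value of the bound is, with high probability, exactly the one that three executions of $k$-REP would produce.

## 7. Conclusion

The independence of the pruning examples, which makes selective Rademacher bounds valid, also makes them cheaper to compute. It lowers the exponent of exact selective pruning from $3/2$ to $7/5$ for every distribution, and to $4/3$ for noisy labels or a Poisson sample size. The penalty itself takes nearly linear time.

Our algorithms are Monte Carlo, treat one value of $k$ at a time, and break ties by inclusion rather than by size. We have not evaluated them empirically, and Algorithm 8 carries large logarithmic factors. The gap between $7/5$ and $4/3$ comes entirely from the union bound over $Q'$ in Lemma 10. It remains open whether that loss can be avoided, and whether exact pruning on sampled data is possible in nearly linear time.
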